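\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\EP}{\mathbf{E}_P\,}
\newcommand{\infnorm}[1]{\left\|#1\right\|_\infty}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem*{mainthm}{Theorem 1}

\title{Telescoping the Optimal Action:\\
A Short Proof for Gap-Increasing Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bellemare, Ostrovski,
Guez, Thomas, and Munos: every operator lying between advantage learning and
the Bellman operator preserves optimality and increases the action gap. We
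follow the Q-value of one optimal action at each state. Its increments
telescope, which shows that the value errors are summable and therefore tend to
zero. The argument holds on general state spaces and needs no lemma, no
separate proof of convergence, and no exchange of limit and expectation. It
covers the endpoint $\alpha=1$, which the original theorem excludes, at no
extra cost. Adding weights to the same sum gives a uniform geometric rate for
the whole family when $\alpha<1$.
\end{abstract}

Value iteration still finds the optimal values when the actions that currently
look inferior are penalized. \citet{bellemare16} made this precise. An update
may fall short of the Bellman update by any amount up to a fraction $\alpha<1$
of the current action gap. The state values then converge to $V^*$, and the
limiting gaps are at least those of $Q^*$. Their theorem covers advantage
learning \citep{baird99} and the consistent Bellman operator, and it has since
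been used to justify other updates \citep{zhang22,iwaki25}.

These operators need not be monotone, continuous, or contractive. The original
proof therefore proceeds in three stages: it shows that the state values
converge to some limit, bounds them uniformly, and then passes to the limit in
the update to identify that limit. More is known about particular updates.
Dynamic policy programming \citep{azar12} contains advantage learning with
$\alpha=1$, and \citet{kozuno17} treat advantage learning for every
$\alpha\in[0,1]$. Both concern a specified recursion on a finite state space,
whereas the theorem assumes only two inequalities. \citet{lu19} give a version
of the theorem on discrete spaces for random coefficients with mean in $[0,1]$.
We accordingly claim no priority for the endpoint $\alpha=1$.

In this paper we replace the three stages by a single sum. The idea of
telescoping a potential attached to an optimal policy is borrowed from online
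learning and policy mirror descent \citep{evendar09,agarwal21}, where the
potential is a divergence between policies; see \citet{liu25} and
\citet{jia26} for value-based variants, and \citet{vieillard20} for the link
between such regularization and advantage learning. Our contribution is to
notice that the Q-value of an optimal action is itself such a potential, for
every operator in the family, and that it alone proves the theorem. To our
knowledge this proof has not appeared before.

\section{Background}

We keep the setting of \citet{bellemare16}. A Markov decision process has an
arbitrary state space $\cX$, a finite action set $\cA$, a transition kernel
$P$, a bounded reward function $R$, and a discount factor $\gamma\in[0,1)$.
Let $\sQ$ be the set of bounded real functions on $\cX\times\cA$; as usual,
all functions are taken to be measurable. To each $Q\in\sQ$ we associate
$V(x):=\max_b Q(x,b)$, and in the same way $V_k$ to $Q_k$ and $V^*$ to $Q^*$.
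Once a pair $(x,a)$ is fixed, $\EP$ denotes expectation over
$x'\sim P(\cdot\,|\,x,a)$. The Bellman operator is
\begin{equation*}
\cT Q(x,a):=R(x,a)+\gamma\,\EP V(x').
\end{equation*}
We use one standard fact: the optimal Q-function $Q^*$ belongs to $\sQ$ and
satisfies $\cT Q^*=Q^*$ \citep{bertsekas96}. Subtracting the formula for
$\cT Q$ from that for $\cT Q^*$ gives
\begin{equation}\label{eqn:bellman}
\cT Q(x,a)=Q^*(x,a)-\gamma\,\EP\big[V^*(x')-V(x')\big].
\end{equation}

The two properties of interest, both due to \citet{bellemare16}, concern the
iterates $Q_{k+1}:=\cT'Q_k$ of an operator $\cT':\sQ\to\sQ$. Each is required
for all $Q_0\in\sQ$, $x\in\cX$, and $a\in\cA$.

\begin{defn}
$\cT'$ is \emph{optimality-preserving} when $V_k(x)\to V^*(x)$, and
$\limsup_k Q_k(x,a)<V^*(x)$ whenever $Q^*(x,a)<V^*(x)$.
\end{defn}

\begin{defn}
$\cT'$ is \emph{gap-increasing} when
$\liminf_k\,[V_k(x)-Q_k(x,a)]\ge V^*(x)-Q^*(x,a)$.
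\end{defn}

\section{The Progress of an Optimal Action}

A small example shows which quantity to follow. Take a single state, omitted
from the notation, and two actions $a_1,a_2$ with rewards $1$ and $0$. Then
$a_1$ is optimal and $V^*=1/(1-\gamma)$. Apply advantage learning,
\begin{equation}\label{eqn:al}
Q_{k+1}(a)=\cT Q_k(a)-\alpha\,[V_k-Q_k(a)],
\end{equation}
with $\alpha=1$, starting from $Q_0(a_1)=-m$ and $Q_0(a_2)=0$ for a large
integer $m$. For $0\le k\le m$,
\begin{equation*}
Q_k(a_1)=k-m,\qquad Q_k(a_2)=V_k=0.
\end{equation*}

For $m$ iterations the greedy action is wrong and the value error does not
shrink at all. Meanwhile $Q_k(a_1)$ rises at each step by $1$, which is exactly
$1-\gamma$ times that error. Since $Q_k(a_1)$ has only a bounded distance to
climb, the total error must be finite. The general proof is this observation,
with a supremum over states to account for transitions.

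\section{Convergence of the Whole Family}

For $\alpha<1$, the following is Theorem 1 of \citet{bellemare16}.

\begin{thm}\label{thm:main}
Fix $\alpha\in[0,1]$. Suppose that $\cT':\sQ\to\sQ$ satisfies, at every
$Q\in\sQ$ and $(x,a)\in\cX\times\cA$,
\begin{enumerate}
\item $\cT'Q(x,a)\le\cT Q(x,a)$,
\item $\cT'Q(x,a)\ge\cT Q(x,a)-\alpha\,[V(x)-Q(x,a)]$.
\end{enumerate}
Such an operator is optimality-preserving and gap-increasing.
\end{thm}

The complete proof is in the appendix, and uses each condition once.
Condition~1 puts a ceiling on the Q-values. Condition~2 makes the Q-value of an
optimal action rise by at least the value error at the current state, less the
discounted expected error at the next. Summing the second fact against the
first bounds the accumulated error.

The ceiling is also the first observation in the original proof. That proof
goes on to bound $V_{k+1}-V_k$ from below through products of greedy transition
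kernels, and deduces convergence by comparing upper and lower limits (its
Lemma~1). It then bounds $V_k$ uniformly in $k$ (its Lemma~2). Finally, it
exchanges limits with expectations twice, divides by $1-\alpha$, and appeals to
uniqueness in Bellman's equation. None of these later steps is needed here.

Our proof also bounds the total error. From now on we write
$c:=\infnorm{Q_0-Q^*}$.

\begin{cor}\label{cor:sum}
Under the conditions of Theorem~\ref{thm:main}, every state $x$ satisfies
\begin{equation*}
\sum_{k=0}^\infty|V^*(x)-V_k(x)|\le\frac{4c}{1-\gamma}.
\end{equation*}
\end{cor}

In our example $c=m+1/(1-\gamma)$ and the sum is at least $m/(1-\gamma)$. For
$\alpha=1$ the bound is therefore tight up to the factor $4$.

\begin{rem}
The range of $\alpha$ cannot be enlarged, in agreement with Remark~1 of
\citet{bellemare16}. For $\alpha>1$, the Q-function
$Q(a_1)=-1/(\alpha-1)$, $Q(a_2)=0$ is a fixed point of \eqref{eqn:al} in our
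example, and it has $V=0\ne V^*$.
\end{rem}

\subsection{A Rate of Convergence}

The proof of Theorem~\ref{thm:main} replaces $\alpha$ by $1$. Keeping $\alpha$
as a weight in the sum gives the following supplement, which is not needed for
Theorem~\ref{thm:main}. We use the convention $0^0=1$.

\begin{thm}\label{thm:rate}
Under the conditions of Theorem~\ref{thm:main}, for every $n\ge0$,
\begin{equation*}
\infnorm{V^*-V_n}\le 2c\,h_n,\qquad
h_n:=\sum_{k=0}^n\alpha^{n-k}\gamma^k\le(n+1)\max\{\alpha,\gamma\}^n.
\end{equation*}
\end{thm}

Thus for $\alpha<1$ convergence is geometric and uniform over states. The
factor $h_n$ already occurs in the performance bound of \citet{kozuno17} for
advantage learning; here it applies to every member of the family.

\section{Open Questions}

\noindent\textbf{Inexact Updates.} We have assumed that both conditions hold
exactly. \citet{azar12} show that sampling errors average out under their
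update. For which other members of the family is this true?

\smallskip
\noindent\textbf{Asynchronous Updates.} Our sum gives all states the same
weight at each iteration. When states are updated at different times, the
errors at $x$ and at $x'$ are summed over different sets of iterations. Is
there an equally short argument in that setting?

\section{Concluding Remarks}

Under a gap-increasing operator the greedy policy may be wrong, and the state
values may stall, for a long time. The proof becomes short once we follow an
optimal action rather than the greedy one. That action does not change between
iterations, so its increments telescope, and convergence to $V^*$ reduces to
the fact that the terms of a convergent series tend to zero.

\section{Appendix}

We first prove the main theorem, using only identity \eqref{eqn:bellman}. The
two quantitative supplements follow.

\section{Theoretical Results}

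\begin{mainthm}
Let $\alpha\in[0,1]$, and let $\cT':\sQ\to\sQ$ satisfy $\cT'Q\le\cT Q$
(Condition~1) and $\cT'Q\ge\cT Q-\alpha[V-Q]$ (Condition~2) pointwise for all
$Q\in\sQ$. Such an operator is optimality-preserving and gap-increasing.
\end{mainthm}

\begin{proof}
Let $Q_{k+1}:=\cT'Q_k$, $e_k:=V^*-V_k$, and $c:=\infnorm{Q_0-Q^*}$. For all
$k$,
\begin{equation}\label{eqn:ceiling}
Q_k\le Q^*+c\gamma^k,\qquad\text{and hence}\qquad e_k+c\gamma^k\ge0.
\end{equation}
Indeed, this holds for $k=0$, and by Condition~1 and \eqref{eqn:bellman} the
second inequality for $k$ gives the first for $k+1$.

Fix a state $x$ and an action $a$ with $Q^*(x,a)=V^*(x)$. Since
$V_k(x)\ge Q_k(x,a)$, Condition~2 remains true with $1$ in place of $\alpha$.
With \eqref{eqn:bellman}, this gives
\begin{equation*}
Q_{k+1}(x,a)-Q_k(x,a)\;\ge\;\cT Q_k(x,a)-V_k(x)\;=\;e_k(x)-\gamma\,\EP e_k(x').
\end{equation*}
Sum over $k<n$, and write $S_n:=\sum_{k<n}e_k$. As $Q_n\le Q^*+c$ and
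$Q_0\ge Q^*-c$,
\begin{equation*}
2c\;\ge\;Q_n(x,a)-Q_0(x,a)\;\ge\;S_n(x)-\gamma\sup S_n.
\end{equation*}
Here $\sup S_n$ is finite, because $S_n$ is a finite sum of bounded functions.
Taking the supremum over $x$ gives $\sup S_n\le2c/(1-\gamma)$. So at every
state the series $\sum_k[e_k(x)+c\gamma^k]$ has nonnegative terms and partial
sums at most $3c/(1-\gamma)$. Its terms tend to zero; that is,
$V_k(x)\to V^*(x)$.

Finally, \eqref{eqn:ceiling} gives $\limsup_kQ_k(x,b)\le Q^*(x,b)$ for every
action $b$. This upper limit is below $V^*(x)$ when $Q^*(x,b)<V^*(x)$, and in
all cases $\liminf_k\,[V_k(x)-Q_k(x,b)]\ge V^*(x)-Q^*(x,b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
By \eqref{eqn:ceiling}, $|e_k(x)|\le[e_k(x)+c\gamma^k]+c\gamma^k$. The
bracketed terms sum to at most $3c/(1-\gamma)$, and the others to
$c/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
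Fix $x$ and an optimal action $a$ as before, and put $d_k:=V^*(x)-Q_k(x,a)$.
Then $d_0\le c$ and $d_k-e_k(x)=V_k(x)-Q_k(x,a)\ge0$. Condition~2 and
\eqref{eqn:bellman} give
\begin{equation*}
d_{k+1}-\alpha d_k\le\gamma\,\EP e_k(x')-\alpha\,e_k(x).
\end{equation*}
Multiply by $\alpha^{n-k}$ and sum over $0\le k\le n$. With
$W_n:=\sum_{k=0}^n\alpha^{n-k}e_k$, we obtain
\begin{equation*}
W_{n+1}(x)=e_{n+1}(x)+\alpha W_n(x)\le d_{n+1}+\alpha W_n(x)
\le c\,\alpha^{n+1}+\gamma\,\EP W_n(x').
\end{equation*}
Since $W_0\le c$, $h_0=1$, and $h_{n+1}=\alpha^{n+1}+\gamma h_n$, induction
gives $W_n\le c\,h_n$ at every state. By \eqref{eqn:ceiling} we also have
$W_n\ge-c\,h_n$. This settles $n=0$, because $e_0=W_0$. For $n\ge1$,
\begin{equation*}
|e_n|=|W_n-\alpha W_{n-1}|\le c\,(h_n+\alpha h_{n-1})\le2c\,h_n.\qedhere
\end{equation*}
\end{proof}

\end{document}
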